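# Indistinguishable Bayesian Networks with Discrete and Continuous Variables: A Transformational Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two Bayesian networks over a given mixture of discrete and continuous variables can be told apart from observational data, without parametric or smoothness assumptions. Two directed acyclic graphs (DAGs) are indistinguishable by every test, at every sample size, if and only if they are unconditionally equivalent after the deletion of any set of discrete nodes. The same condition decides whether they give the same model for binned data. We prove that it holds exactly when one DAG can be turned into the other by covered edge reversals and two kinds of edge insertions and deletions. Each class has a canonical essential graph, and the relation can be decided in cubic time. Markov equivalence and unconditional equivalence are its two extreme cases. For networks in which no discrete variable has a continuous parent, we also prove the corresponding form of Meek's Conjecture.

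## 1 Introduction

Causal discovery depends on knowing which DAGs the data cannot separate. The usual answer is Markov equivalence. It has a graphical criterion (Verma and Pearl, 1990), a description by local moves (Chickering, 1995) and a canonical representative (Andersson et al., 1997). The extension of the moves to model inclusion underlies greedy equivalence search (Chickering, 2002). Markham et al. (2022) found moves for the much coarser relation of *unconditional equivalence*, which retains only marginal independences and was studied earlier by Textor et al. (2015). Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) treat intermediate relations, obtained by bounding the size of the conditioning sets.

These relations are defined by a chosen list of independence statements. What data can reveal depends instead on the types of the variables. Independence given a continuous variable has no nontrivial test without further assumptions (Shah and Peters, 2020; see also Boeken et al., 2026), and it need not survive binning. Constraints other than independences also matter. For instance, the instrumental variable model is testable when the treatment is discrete (Pearl, 1995), but not when it is continuous (Bonet, 2001; Gunsilius, 2021). The unrecorded digits of a continuous variable act as a hidden variable, and equivalence of hidden variable models is an open problem (Evans, 2016, 2023). The closest earlier results are sufficient rules (Henson et al., 2014; Evans, 2016), necessary conditions (Evans, 2012), and classifications for very few observed variables (Ansanelli et al., 2025).

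We solve the equivalence problem for all DAGs and all assignments of the two types to their nodes. Theorem 10 gives a criterion in terms of unconditional equivalence, together with a complete set of moves. Theorem 14 gives a canonical essential graph, and Theorem 15 treats model inclusion. The probabilistic lemmas of Section 2.1 adapt known arguments, which we credit there. The main contribution is the proof that the resulting necessary and sufficient conditions coincide.

## 2 Results

All DAGs have node set $V=\Delta\sqcup\Gamma$. A *discrete* node $v\in\Delta$ takes values in $\{0,\dots,m_v-1\}$, where $m_v\ge2$. A *continuous* node $v\in\Gamma$ takes values in $[0,1]$. Let $\mathcal X$ be the product of these spaces, equipped with the product $\mu$ of counting and Lebesgue measures. The model $M(\mathcal D)$ consists of the distributions with a $\mu$-density that factorizes according to $\mathcal D$.

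We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. The subgraph induced on $A$ is $\mathcal D[A]$, and $\mathcal D-W=\mathcal D[V\setminus W]$. Two nodes are *related* if they have a common ancestor. Two DAGs are unconditionally equivalent exactly when they have the same related pairs (Markham et al., 2022, Theorem 1).

A node is *bound* if it has a continuous parent, and *free* otherwise. A *root* is a free continuous node. We let $I(v)$ be the set of nodes $u\ne v$ that have a directed path to $v$ whose interior nodes are all continuous.

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered edge gives a DAG with the same model (Chickering, 1995). A *block over* $S$ is a sequence $b_1,\dots,b_k$ with $\mathrm{pa}(b_j)=S\cup\{b_1,\dots,b_{j-1}\}$ for all $j$. Each edge $b_j\to b_{j+1}$ of a block is covered, so covered reversals can permute a block arbitrarily.

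### 2.1 Indistinguishability for Tests and Binned Data

**Definition 1.** A *test* is a measurable map $\varphi:\mathcal X^N\to[0,1]$, for some $N\ge1$. Its *size* on $\mathcal D$ is
$$s_{\mathcal D}(\varphi)=\sup_{P\in M(\mathcal D)}\int\varphi\,dP^{N}.$$
Two DAGs are *indistinguishable* if every test has the same size on both.

A *binning* $\beta$ partitions the range of each continuous variable into finitely many, and at least two, intervals of positive length, numbered $0,1,\dots$. The *readout* $R_v$ is the bin number of a continuous variable and the value of a discrete one. We let $M_\beta(\mathcal D)$ be the set of laws of $(R_v)_{v\in V}$ under $M(\mathcal D)$.

Thus two DAGs are indistinguishable when, for every $\alpha$, no level-$\alpha$ test of either model has power above $\alpha$ at any distribution of the other.

A *finite system* on $\mathcal D$ is a family of equations $Y_v=g_v(Y_{\mathrm{pa}(v)},\varepsilon_v)$ with independent, finitely valued noises $\varepsilon_v$. For discrete $v$ we require $Y_v\in\{0,\dots,m_v-1\}$ and set $R_v=Y_v$. For continuous $v$, the variable $Y_v$ may range over any finite set, and the bin number $R_v$ is a function of $Y_v$. Given a law $q$ of the readouts, let $\bar q$ be the distribution on $\mathcal X$ that has readout law $q$ and constant density on each cell of the binning.

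The next lemma combines the cardinality reduction of Rosset et al. (2018) with the idea, used by Shah and Peters (2020), of storing information in remote digits.

**Lemma 2.** *The set $M_\beta(\mathcal D)$ consists exactly of the readout laws of finite systems on $\mathcal D$. Moreover, for every test $\varphi$,*
$$s_{\mathcal D}(\varphi)=\sup_\beta\ \sup_{q\in M_\beta(\mathcal D)}\int\varphi\,d\bar q^{\,N}.$$

*Proof.* Any $P\in M(\mathcal D)$ is generated by equations $X_v=g_v(X_{\mathrm{pa}(v)},\varepsilon_v)$ with independent noises. Fix $v$. The readout law is the average, over $\varepsilon_v$, of the readout law given $\varepsilon_v$. The mean of a bounded finite-dimensional random vector is a finite convex combination of its values. We may therefore give $\varepsilon_v$ a finitely supported law without changing the readout law. Doing this for each node in turn produces a finite system.

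Conversely, take a finite system with readout law $q$. Assume that $Y_v\in\{0,\dots,r-1\}$ for all $v\in\Gamma$. Cut each bin into $jr$ equal subintervals, and label them cyclically by $0,\dots,r-1$. For $v\in\Gamma$, use fresh randomness to draw $X_v$ uniformly from the subintervals of bin $R_v$ that have label $Y_v$. For $v\in\Delta$, put $X_v=Y_v$. Since $Y_v$ can be recovered from $X_v$, the law $P_j$ of $X$ lies in $M(\mathcal D)$. Its readout law is $q$, which proves the first claim.

As $j\to\infty$, the laws $P_j^N$ converge weakly to $\bar q^{\,N}$, and their densities are uniformly bounded. Approximating $\varphi$ in $L^1(\mu^N)$ by continuous functions gives $\int\varphi\,dP_j^N\to\int\varphi\,d\bar q^{\,N}$. This proves the inequality "$\ge$". For "$\le$", let $q_\ell$ be the readout law of $P\in M(\mathcal D)$ under the binning into dyadic intervals of length $2^{-\ell}$. By martingale convergence, $\bar q_\ell\to P$ in total variation, and the same holds for the $N$-fold products. ∎

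**Definition 3.** Two DAGs $\mathcal D$ and $\mathcal D'$ are *$\Delta$-equivalent* if $\mathcal D-W$ and $\mathcal D'-W$ are unconditionally equivalent for every $W\subseteq\Delta$.

The necessity of this condition follows from the e-separation argument of Evans (2012).

**Lemma 4.** *Suppose that $W\subseteq\Delta$ and that $x,y$ are related in $\mathcal D-W$ but not in $\mathcal D'-W$. Then $M_\beta(\mathcal D)\not\subseteq M_\beta(\mathcal D')$ for every $\beta$. Moreover, some test with $N=2$ has size at least $1/4$ on $\mathcal D$ and at most $1/16$ on $\mathcal D'$.*

*Proof.* Fix $\beta$ and consider the events
$$E_0=\{R_W=0,\ R_x=0,\ R_y=0\},\qquad E_1=\{R_W=0,\ R_x\ne0,\ R_y\ne0\}.$$
Let a common ancestor of $x$ and $y$ in $\mathcal D-W$ draw a fair bit. Let its descendants in $\mathcal D-W$ copy the bit, and set all other nodes to $0$. This finite system on $\mathcal D$ has $P(E_0)P(E_1)=1/4$.

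Now take any finite system on $\mathcal D'$. Run it a second time with the same noises, but with $Y_W$ set to $0$, and call the resulting readouts $R^*$. On the event $\{R_W=0\}$ we have $R^*=R$. The variables $R_x^*$ and $R_y^*$ depend on disjoint sets of noises, so they are independent. If they vanish with probabilities $a$ and $b$, then
$$P(E_0)P(E_1)\le ab(1-a)(1-b)\le1/16.$$
Both claims follow from Lemma 2, taking the indicator of $E_0\times E_1$ as the test. ∎

For example, let $\mathcal D$ have edges $z\to x\to y$ and $x\leftarrow c\to y$, with only $c$ continuous. Let $\mathcal D'$ have the additional edge $z\to y$. In both DAGs, the only $d$-separation given a set of discrete nodes is $z\perp c\mid\emptyset$. Nevertheless, Lemma 4 with $W=\{x\}$ distinguishes them. Independences given discrete variables therefore do not determine the relation we seek.

**Definition 5.** A *move* is one of the following operations, or the deletion that undoes (M2) or (M3).

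- **(M1)** Reverse a covered edge.
- **(M2)** Insert $u\to v$ if $u\to w\to v$ for some continuous $w$.
- **(M3)** Insert $u\to v$ if $u\ne v$, the node $u$ is bound, and $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$.

Every move preserves acyclicity. For (M3), a directed path from $v$ to $u$ would contain a parent of $u$, which is also a parent of $v$. The two insertions are rules of Henson et al. (2014), with continuous nodes taking the place of unobserved ones. When $\Delta=\emptyset$, all three moves are special cases of those of Markham et al. (2022).

**Lemma 6.** *DAGs that differ by a move have the same model $M_\beta$ for every $\beta$. In particular, they are indistinguishable and $\Delta$-equivalent.*

*Proof.* The move (M1) preserves $M(\mathcal D)$. For an insertion, it suffices to simulate on the smaller DAG any finite system that uses the new edge $u\to v$.

For (M2), replace $Y_w$ by the pair $(Y_w,Y_u)$. Then $v$ can read $Y_u$ from $w$.

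For (M3), let $w$ be a continuous parent of $u$, and hence of $v$. Let $w$ draw $\varepsilon_u$ along with its own noise, and replace $Y_w$ by $(Y_w,\varepsilon_u)$. Both $u$ and $v$ can now compute $Y_u$ from their parents.

In both cases, all other equations and the readout at $w$ use the first coordinate. The last assertion follows from Lemmas 2 and 4. ∎

### 2.2 Indistinguishability for Directed Acyclic Graphs

We now show that the moves connect any two $\Delta$-equivalent DAGs. The insertions are governed by a closure operator.

**Definition 7.** A set $S\subseteq V$ is *closed* in $\mathcal D$ if it obeys two rules:

- **(a)** if $u\in S$ is continuous, then $\mathrm{pa}(u)\subseteq S$;
- **(b)** if $u$ is bound and $\mathrm{pa}(u)\subseteq S$, then $u\in S$.

Let $\mathrm{cl}(S)$ be the smallest closed superset of $S$, and put $K(v)=\mathrm{cl}(\mathrm{pa}(v))$.

A node added by (b) already has its parents in the set. Hence $\mathrm{cl}(S)$ is obtained by first exhausting (a) and then exhausting (b). Starting from $\mathrm{pa}(v)$, the first phase produces $I(v)$. If $A$ is ancestral and $S\subseteq A$, then $\mathrm{cl}(S)\cap A$ is obtained by applying the rules inside $A$, so it depends only on $\mathcal D[A]$. Every subset of $\Delta$ is closed.

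**Lemma 8.** *If $S$ contains no descendant of $v$ and $\mathrm{cl}(S)=K(v)$, then moves that insert or delete edges into $v$ can change $\mathrm{pa}(v)$ to $S$.*

*Proof.* Let $A=V\setminus\mathrm{de}(v)$, and grow $\mathrm{pa}(v)$ to $K(v)\cap A$ by applying the rules inside $A$. Each use of (a) is an insertion (M2), and each use of (b) is an insertion (M3). Starting instead from the DAG in which $v$ has parent set $S$ gives the same result. Reverse this second sequence. ∎

Say that two DAGs *agree on* $A$ if $A$ is ancestral in both and they induce the same subgraph on it.

**Lemma 9.** *Let $\mathcal G$ and $\mathcal G'$ be $\Delta$-equivalent DAGs that agree on $A$, and let $v\notin A$. Suppose that $\mathcal G'$ has a directed path from $x\in A$ to $v$ with no interior node in $A\cup I_{\mathcal G}(v)$. Then $x\in K_{\mathcal G}(v)$.*

*Proof.* Suppose not. By rule (b), every bound node of $\mathcal G$ outside $K_{\mathcal G}(v)$ has a parent outside $K_{\mathcal G}(v)$. Walking backwards from $x$, we find a directed path in $A\setminus K_{\mathcal G}(v)$ from a free node $y$ to $x$, possibly with $y=x$. This path belongs to both DAGs. Appending the given path yields a directed path $\pi$ from $y$ to $v$ in $\mathcal G'$ that avoids $I_{\mathcal G}(v)$.

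Let $W$ consist of the discrete nodes not on $\pi$. Then $y$ and $v$ are related in $\mathcal G'-W$. The parents of $y$ lie in $W$, so $y$ is a source of $\mathcal G-W$. All discrete nodes of $I_{\mathcal G}(v)$ also lie in $W$, so every proper ancestor of $v$ in $\mathcal G-W$ belongs to $I_{\mathcal G}(v)$. Thus $y$ and $v$ are unrelated in $\mathcal G-W$, a contradiction. ∎

**Theorem 10 (Transformational Characterization).** *For DAGs $\mathcal D$ and $\mathcal D'$ on $\Delta\sqcup\Gamma$, the following are equivalent.*

1. *$\mathcal D$ and $\mathcal D'$ are indistinguishable.*
2. *$M_\beta(\mathcal D)=M_\beta(\mathcal D')$ for some binning $\beta$.*
3. *$M_\beta(\mathcal D)=M_\beta(\mathcal D')$ for every binning $\beta$.*
4. *$\mathcal D-W$ and $\mathcal D'-W$ are unconditionally equivalent for every $W\subseteq\Delta$.*
5. *A finite sequence of moves transforms $\mathcal D$ into $\mathcal D'$.*

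*Proof.* By Lemma 6, condition 5 implies conditions 1–3. By Lemma 4, each of these implies condition 4. It remains to derive 5 from 4.

We process the nodes in a topological order of $\mathcal D'$ and apply moves to $\mathcal D$ only. By Lemma 6, the two DAGs stay $\Delta$-equivalent throughout. Suppose that they agree on the set $A$ of nodes already processed. Let $v$ be the next node, and put
$$S=\mathrm{pa}_{\mathcal D'}(v)\subseteq A,\qquad B=\mathrm{an}_{\mathcal D}(v)\setminus A.$$
We must make $\mathrm{pa}_{\mathcal D}(v)$ equal to $S$ without changing the parents of any node of $A$.

In $\mathcal D$, every node of $B$ has a directed path to $v$ inside $B$. Also $I_{\mathcal D'}(v)\subseteq A$. Lemma 9 with $\mathcal G=\mathcal D'$ therefore places every parent of $B$ that lies in $A$ in the set $K_{\mathcal D'}(v)\cap A=\mathrm{cl}_{\mathcal D}(S)\cap A$. Hence
$$\mathrm{pa}_{\mathcal D}(b)\subseteq B\cup\mathrm{cl}_{\mathcal D}(S)\qquad\text{for all }b\in B.\tag{1}$$

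**Case 1: $v$ is bound in $\mathcal D'$.** We claim that every node of $B$ is bound in $\mathcal D$. Suppose that $e\in B$ is free, and let $W=\mathrm{pa}_{\mathcal D}(e)\subseteq\Delta$. In $\mathcal D-W$, the node $e$ is a source and an ancestor of $v$. It has no descendant in $A$, so it is related to no node of $A\setminus W$.

By $\Delta$-equivalence, $e$ and $v$ have a common ancestor $t$ in $\mathcal D'-W$. We may assume $t\ne v$, since $v$ keeps its continuous parent in $\mathcal D'-W$. Then $t\in A\setminus W$, and $t$ is related to $e$ in $\mathcal D'-W$. This contradiction proves the claim.

By the claim, (1) and rule (b), induction along a topological order gives $B\subseteq\mathrm{cl}_{\mathcal D}(S)$. Hence $K_{\mathcal D}(v)\subseteq\mathrm{cl}_{\mathcal D}(S)$. Conversely, Lemma 9 with $\mathcal G=\mathcal D$, applied to each edge of $\mathcal D'$ into $v$, gives $S\subseteq K_{\mathcal D}(v)$. Thus $\mathrm{cl}_{\mathcal D}(S)=K_{\mathcal D}(v)$, and Lemma 8 completes this case.

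**Case 2: $v$ is free in $\mathcal D'$.** Now $S\subseteq\Delta$ is closed, so by (1) all parents of $B$ lie in $B\cup S$. We use induction on $|B|$.

List $B$ in a topological order $b_1,\dots,b_m=v$ of $\mathcal D$. We try to turn longer and longer initial segments into blocks over $S$, starting from the empty segment. Suppose that $C=\{b_1,\dots,b_i\}$ is such a block, with $i<m$. Let $e=b_{i+1}$ and $Z=\mathrm{pa}_{\mathcal D}(e)\subseteq S\cup C$.

If $Z=S\cup C$, the block extends to $e$. If $e$ is bound, it has a continuous parent in $C$. Permute $C$ so that this parent comes last, and use (M2) to insert all missing edges from $S\cup C$ to $e$. Again the block extends, and $B$ is unchanged. If the block eventually contains all of $B$, we permute $v$ to the front. Its parent set is then $S$, as required.

Otherwise we reach a free node $e$ with $Z\subsetneq S\cup C$. We make two observations.

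*(i) We have $S\subseteq Z$.* Suppose that $x\in S\setminus Z$, and let $W=(S\cup Z)\setminus\{x\}\subseteq\Delta$. In $\mathcal D-W$, the source $e$ is related to $v$ but not to $x$. In $\mathcal D'-W$, the only parent of $v$ is $x$, so every node related to $v$ is related to $x$. This is a contradiction.

*(ii) No $x\in C\setminus Z$ has a child in $B\setminus C$.* Suppose that $x$ has such a child. Then $x$ and $e$ are both ancestors of $v$ in $\mathcal D-Z$. They are unrelated there, because $e$ is a source and $x$ precedes it. By (i), $v$ is a source of $\mathcal D'-Z$. Any two nodes related to a source are related to each other, so this is again a contradiction.

By (i), the set $C\setminus Z$ is nonempty. Permute the block so that this set comes last. All parents of $B$ still lie in $B\cup S$, so $v$ gains no ancestor outside $A$. By (ii), no edge leads from $C\setminus Z$ to the rest of $B$. The nodes of $C\setminus Z$ are therefore no longer ancestors of $v$. Thus $|B|$ has decreased, and the induction hypothesis applies. ∎

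In particular, indistinguishability does not depend on the numbers of levels or bins, and tests with two observations suffice to define it. For $\Delta=V$, the theorem recovers Chickering's connection of Markov equivalent DAGs by covered reversals. For $\Delta=\emptyset$, it identifies the classes of Markham et al. (2022) as exactly the classes of DAGs that no test can separate.

**Corollary 11.** *If $u\notin\mathrm{de}(v)$, then inserting $u\to v$ gives a DAG indistinguishable from $\mathcal D$ if and only if $u\in K(v)$. Furthermore, $\mathcal D$ is indistinguishable from a complete DAG if and only if every two nodes are joined by a collider-free path whose interior nodes are all continuous.*

*Proof.* The first statement follows from Lemma 8 and from Lemma 9 with $A=V\setminus\mathrm{de}(v)$. For the second, distinct nodes $x,y$ are related in every $\mathcal D-W$ that contains them if and only if they are related when $W=\Delta\setminus\{x,y\}$. ∎

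The sequences of Markham et al. (2022) consist of insertions, then reversals, then deletions. With both types of variable present, no such order is possible in general. Let $r$ be continuous and let $x,u_1,u_2,b_1,b_2$ be discrete, with edges
$$r\to u_i,\qquad x\to u_i,\qquad r\to b_i,\qquad u_i\to b_i\qquad(i=1,2).$$
By Corollary 11, we may insert either $b_1\to u_2$ or $b_2\to u_1$ and remain in the class. A sequence in the above order between the two resulting DAGs would pass through a member $\mathcal G$ of the class that has both adjacencies.

After $u_1$ is deleted, $x$ is related to $u_2$ but not to $b_1$. Hence $\mathcal G$ contains $b_1\to u_2$. Before that deletion $x$ and $b_1$ are related, so $u_1$ is an ancestor of one of them in $\mathcal G$. It is not an ancestor of $x$, because $r$ is related to $u_1$ but not to $x$. So $u_1$ is an ancestor of $b_1$, and hence of $u_2$. By symmetry $u_2$ is an ancestor of $u_1$, which is impossible.

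### 2.3 Indistinguishability for Essential Graphs

Condition 4 of Theorem 10 involves exponentially many sets. The last example also shows that a class need not contain a largest skeleton. We therefore construct a representative in another way.

For a root $r$, put $T_r=\mathrm{cl}(\{r\})\setminus\mathrm{pa}(r)$. Every $u\in T_r\setminus\{r\}$ is added by rule (b). It is therefore bound, has all its parents in $T_r\cup\mathrm{pa}(r)$, and has a continuous parent in $T_r$. By induction $r\in I(u)$, and so $K(u)=\mathrm{cl}(\{r\})$. Since $r$ is the only root in $\mathrm{cl}(\{r\})$, the sets $T_r$ are pairwise disjoint. There is a topological order $<$ in which each $T_r$ is consecutive: move its other nodes to just after $r$.

**Definition 12.** A node is *simple* if it is free or lies in some $T_r$, and *compound* otherwise. The *normal form* $\mathcal N(\mathcal D)$ has the following parent sets, all computed from $\mathcal D$.

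- A free node keeps its parents.
- A node $v\in T_r\setminus\{r\}$ has parents $\mathrm{pa}(r)\cup\{u\in T_r:u<v\}$.
- A compound node $v$ has parents $\{u\in K(v): u\text{ is simple or }K(u)\not\subseteq K(v)\}$.

Each $T_r$ becomes a block over $\mathrm{pa}(r)$. Another choice of $<$ only permutes these blocks.

**Lemma 13.** *Moves do not change the family of closed sets. Insertions and deletions also preserve the free nodes, their parents, and every set $K(v)$.*

*Proof.* Consider an insertion $u\to v$. The node $v$ is bound before and after it, and only the rules at $v$ change. A set that obeys the rules at all other nodes and contains the old parents of $v$ must contain $u$. This follows from (a) at $w$ for (M2), and from (b) at $u$ for (M3). The old and new rules at $v$ are therefore equivalent, and $K(v)$ is unchanged.

Next let $u\to v$ be covered, with $P=\mathrm{pa}(u)$. Together, the rules at $u$ and $v$ say that $S\supseteq P\cup\{u,v\}$ in each of two situations: when $S$ contains a continuous member of $\{u,v\}$, and when $P\subseteq S$ and $P\not\subseteq\Delta$. This requirement is symmetric in $u$ and $v$. ∎

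**Theorem 14.** *The graph $\mathcal N(\mathcal D)$ is a DAG indistinguishable from $\mathcal D$. Two DAGs are indistinguishable if and only if their normal forms are Markov equivalent. Hence the essential graph of $\mathcal N(\mathcal D)$ is a complete invariant, and indistinguishability is decidable in $O(|V|^3)$ time.*

*Proof.* We first check that the new parents of each node $v$ precede $v$ and have closure $K(v)$. For simple nodes this follows from the remarks before Definition 12.

Let $v$ be compound and let $u$ be a new parent. If $u\in I(v)$, then $u<v$. Otherwise $u$ entered $K(v)$ by rule (b), so $u$ is bound and $K(u)\subseteq K(v)$. Thus $u$ is simple and lies in some $T_r$ with $r\in K(v)$. Being free, $r$ belongs to $I(v)$, so $r<v$. Since $T_r$ is consecutive and does not contain $v$, we get $u<v$.

Every node of $K(v)$ omitted from the new parent set is bound and has all its parents in $K(v)$. Rule (b) restores these nodes in topological order, so the new parent set has closure $K(v)$.

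By Lemmas 8 and 13, we can now install the new parent sets one at a time by moves. This proves the first assertion. It also shows that DAGs with Markov equivalent normal forms are indistinguishable.

For the converse, by Theorem 10 it suffices to show that one move preserves the Markov equivalence class of the normal form. Up to permutations of the blocks $T_r$, the normal form is determined by the closed sets, the free nodes and their parents, and the sets $K(v)$ of bound nodes. Lemma 13 therefore settles insertions and deletions. Consider the reversal of a covered edge $u\to v$, with $P=\mathrm{pa}(u)$. There are three cases.

(i) The set $P$ contains a continuous node. Then $u$ and $v$ are bound, with $K(u)=K(v)=\mathrm{cl}(P)$, both before and after the reversal. None of the determining data changes.

(ii) The set $P\cup\{u,v\}$ is discrete. Then $u$ and $v$ are free before and after the reversal. The normal form undergoes the same covered reversal.

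(iii) The set $P$ is discrete and some $c\in\{u,v\}$ is continuous. By Lemma 13, the set $C=\mathrm{cl}(\{c\})\setminus P$ does not depend on the orientation of the edge. If the tail of the edge is continuous, it is a root $r$ with $T_r=C$. If the tail is a discrete node $d$, then $d$ is free with parents $P$, and $c$ is a root with parents $P\cup\{d\}$ and $T_c=C\setminus\{d\}$. In either orientation, $C$ consists of simple nodes and is a block over $P$ in the normal form. The data for nodes outside $C$ are unchanged. The two normal forms thus differ only by permutations of blocks.

Finally, each closure takes $O(|V|^2)$ time and each comparison of two closures takes $O(|V|)$ time. Markov equivalence is decided in $O(|V|^3)$ time by comparing skeletons and v-structures (Verma and Pearl, 1990). ∎

### 2.4 Model Inclusion

Meek's Conjecture, proved by Chickering (2002), states the following. If every $d$-separation of a DAG $\mathcal G'$ holds in a DAG $\mathcal G$, then covered reversals and edge insertions transform $\mathcal G$ into $\mathcal G'$ through DAGs. We extend it under the restriction, customary for hybrid networks, that $\Delta$ is ancestral.

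**Theorem 15.** *Suppose that no discrete node has a continuous parent in $\mathcal D$ or in $\mathcal D'$. For any binning $\beta$, the following are equivalent.*

1. *$M_\beta(\mathcal D)\subseteq M_\beta(\mathcal D')$.*
2. *The following three conditions hold:*
   - *(A) every $d$-separation of $\mathcal D'[\Delta]$ holds in $\mathcal D[\Delta]$;*
   - *(B) $I_{\mathcal D}(v)\cap\Delta\subseteq I_{\mathcal D'}(v)$ for all $v\in\Gamma$;*
   - *(C) for every root $s$ of $\mathcal D$, some root $t$ of $\mathcal D'$ satisfies $\mathrm{de}_{\mathcal D}(s)\subseteq\mathrm{de}_{\mathcal D'}(t)$.*
3. *Moves and arbitrary acyclic edge insertions transform $\mathcal D$ into $\mathcal D'$.*

*Proof.* Condition 3 implies condition 1 by Lemma 6.

Assume condition 1. There is a distribution on $\Delta$ that is faithful to $\mathcal D[\Delta]$ (Meek, 1995), so taking margins gives (A). For (B), let $d\in I_{\mathcal D}(v)\cap\Delta$ and $W=\Delta\setminus\{d\}$. By Lemma 4, $d$ and $v$ are related in $\mathcal D'-W$, where $d$ is a source. Hence $d\in I_{\mathcal D'}(v)$.

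For (C), we use a simple case of the common ancestor principle of Steudel and Ay (2015). Let the nodes of $\mathrm{de}_{\mathcal D}(s)$ share a fair bit, and set all other nodes to $0$. Realize this readout law by a finite system on $\mathcal D'$ in which every noise value has positive probability. The bit is a nonconstant function of the noises. For each $v\in\mathrm{de}_{\mathcal D}(s)$, it depends only on the noises of the ancestors of $v$ in $\mathcal D'[\Gamma]$. These nodes $v$ therefore have a common ancestor in $\mathcal D'[\Gamma]$, which we may take to be a root.

Now assume condition 2. By (A) and Chickering's theorem, we can first arrange that $\mathcal D[\Delta]=\mathcal D'[\Delta]$. This does not affect (B) or (C).

Next take each root $t$ of $\mathcal D'$ in turn. Put $S=\mathrm{pa}_{\mathcal D'}(t)$ and $F=\mathrm{an}_{\mathcal D}(t)\cap\Gamma$. By (B), the discrete parents of $F$ lie in $S$. By (C), applied to the roots of $\mathcal D$ in $F$, we have $\mathrm{de}_{\mathcal D}(F)\subseteq\mathrm{de}_{\mathcal D'}(t)$. Insert edges to make $F$ a block over $S$, and permute $t$ to the front.

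Now $t$ is a root with parents $S$, and its descendants form the old set $\mathrm{de}_{\mathcal D}(F)$. Roots outside $F$ keep their descendants. A set $I_{\mathcal D}(v)\cap\Delta$ can grow only for a descendant $v$ of $t$, and only by elements of $S$. So (B) and (C) persist. Earlier steps are not undone, because $F$ contains no other root of $\mathcal D'$.

For each remaining root $s$ of $\mathcal D$ that is not a root of $\mathcal D'$, insert $t\to s$, with $t$ given by (C). Again (B) and (C) persist. The two DAGs now have the same free nodes with the same parents, and (C) says that $\mathrm{de}_{\mathcal D}(t)\subseteq\mathrm{de}_{\mathcal D'}(t)$ for every root $t$.

Finally, in each DAG replace the parents of every bound node $v$ by the free nodes of $I(v)$, which are the free nodes of $K(v)$. Every bound node of $I(v)$ is continuous and so has its parents in $I(v)$. The new parent set therefore has closure $K(v)$, and Lemmas 8 and 13 carry out these replacements by moves. By (B) and (C), the DAG obtained from $\mathcal D$ is a subgraph of the one obtained from $\mathcal D'$. Insert the missing edges, and then undo the moves made on $\mathcal D'$. ∎

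When $\Delta=\emptyset$, only (C) remains, and it compares the clique covers of Markham et al. (2022). It is stronger than inclusion of the related pairs. For example, a fork $b\leftarrow a\to c$ with three further isolated nodes violates (C) against the DAG in which each pair from $\{a,b,c\}$ has its own source.

Without the restriction on $\Delta$, inclusion is at least as hard as for arbitrary hidden variable models with discrete observed variables.

**Proposition 16.** *For $i=1,2$, let $\mathcal G_i$ be a DAG on $\Delta\cup L_i$, where $L_1$ and $L_2$ are disjoint sets of continuous nodes. Let $\mathcal D_1$ be $\mathcal G_1$ with the nodes of $L_2$ added as isolated nodes. Let $\mathcal D_2$ be $\mathcal G_2$ with the nodes of $L_1$ added one at a time, each a child of all nodes already present. Then $M_\beta(\mathcal D_1)\subseteq M_\beta(\mathcal D_2)$ if and only if every $\Delta$-margin of $M(\mathcal G_1)$ is a $\Delta$-margin of $M(\mathcal G_2)$.*

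*Proof.* Necessity follows by taking margins. For sufficiency, let $q\in M_\beta(\mathcal D_1)$. Under $q$, the readouts of $L_2$ are independent of each other and of the rest. Realize the $\Delta$-margin of $q$ by a finite system on $\mathcal G_2$. Give each node of $L_2$ an additional independent coordinate with the required law, used only as its readout. Then generate the readouts of $L_1$ successively from their conditional laws under $q$. ∎

## 3 Discussion

Theorems 10 and 14 give nonparametric networks of mixed type the three descriptions long available for Markov equivalence: a graphical criterion, a complete set of local moves, and a canonical essential graph. They also show that unconditional equivalence, applied after deleting discrete nodes, accounts for every difference between two DAGs that a test can detect. Equivalence is decidable in cubic time even though, by Proposition 16, inclusion between the same models contains the inclusion problem for all hidden variable models with discrete observed variables.

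Two limits on the interpretation should be noted. Parametric assumptions or quantitative smoothness bounds can separate DAGs that are indistinguishable here. Also, distinguishable models may overlap, so the results do not say that the class can be recovered from every distribution.

It remains open whether the moves of Theorem 15 support a consistent greedy search on binned data. A second question is which networks with entirely unobserved nodes admit a similar characterization. Our proof compares relatedness for all pairs of nodes, and so uses the fact that at least one bit of every variable is observed.
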